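# The Price of Forgetting Edge Labels: Hardness of Sampling Vertex-Labeled Hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A configuration model for hypergraphs is edge-labeled if it tells parallel edges apart, and vertex-labeled if it does not. Samplers for the second model are often obtained from samplers for the first by a Metropolis-Hastings correction. We prove that the two models can have different computational complexity. With structural zeros, edge-labeled hypergraphs can always be sampled in polynomial time, while sampling vertex-labeled ones is NP-hard, already for undirected 3-uniform hypergraphs of maximum degree five. For directed hypergraphs with structural zeros we obtain a dichotomy: among all ways of weighting parallel edges, the edge-labeled one is the only tractable one, unless NP = RP. The separation also occurs without structural zeros, in the standard model for non-degenerate directed hypergraphs. There we give inputs with $m$ edges on which the edge-labeled Curveball chain mixes in $O(m^2\log m)$ steps, while vertex-labeled sampling is NP-hard and local Markov chains need $2^{\Omega(m)}$ steps.

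**CCS Concepts:** • Theory of computation → Random walks and Markov chains; Problems, reductions and completeness; • Mathematics of computing → Hypergraphs.

**Keywords:** Configuration Model, Hardness of Sampling, Null Model

## 1 Introduction

To assess a pattern found in an observed hypergraph, an analyst compares it with the patterns in random hypergraphs that have the same degrees and edge sizes. This requires deciding when two hypergraphs are the same. The *vertex-labeled* model treats the edges as a multiset and gives every multiset the same probability. The *edge-labeled* and *stub-labeled* models count a multiset once for each of its labelings, so they give less probability to hypergraphs with parallel edges [1, 7, 12].

This choice is known to affect the outcome of a test. Its effect on algorithms appears to be small. Abuissa and Riondato [1] show that a Markov chain for the edge-labeled model becomes one for the vertex-labeled model after adding an acceptance probability that depends on four multiplicities. They suggest extending their VaLUH algorithms to annotated hypergraphs, which include directed ones, and to richer null models for undirected hypergraphs.

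A cheap correction at each step does not guarantee fast convergence. We therefore ask whether an efficient sampler for an edge-labeled model implies one for its vertex-labeled counterpart.

**Contributions.** We show that it does not, in either of the two suggested directions. One of our settings has *structural zeros*: edges have types, and only some vertices may join edges of a given type, as when a legislator can only sponsor bills of the sessions in which they serve.

- For undirected hypergraphs with structural zeros, the edge-labeled model has a polynomial-time sampler on every input. We prove that the vertex-labeled model has none unless NP = RP, even for edges of size three (Thm. 4.3). Deciding whether a p-value is one or exponentially small is also NP-hard (Cor. 4.4). Our hard inputs have two edges per type, and size three is the exact threshold for approximate counting on such inputs (Thm. 4.5).
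- For directed hypergraphs with structural zeros, we classify all null models that weight a hypergraph by a product over its edge multiplicities. The edge-labeled weighting is tractable, and every other one is NP-hard, already for directed graphs (Thm. 5.5).
- We prove the same hardness in the configuration model for non-degenerate directed hypergraphs [2, 8], with no structural zeros, on inputs where the edge-labeled Curveball chain mixes rapidly. We also give an unconditional exponential lower bound on the mixing time of all local chains (Thm. 5.7).

These results do not determine the mixing time of VaLUH on undirected hypergraphs without structural zeros. We leave that question open.

## 2 Related Work

Fosdick et al. [12] compare labelings for graphs, and Chodrow [7] and Abuissa and Riondato [1] do so for hypergraphs. Chodrow and Mellor [8], Preti et al. [20], Kraakman and Stegehuis [17], and Abuissa et al. [2] give Markov chains for directed or annotated hypergraphs. Both [12] and [8] warn that rejections may slow down vertex-labeled samplers. The obstacle we find is different: it affects every algorithm, and it occurs when every proposal is accepted with probability at least $1/4$.

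Edge-labeled hypergraphs are binary matrices with fixed margins. Jerrum et al. [16] sample these in polynomial time, for any pattern of structural zeros. Fu et al. [13] prove that the swap and Curveball chains mix rapidly for all margins when there are no zeros. Vertex-labeled hypergraphs with typed edges of size one are contingency tables, and these can now be counted approximately, also with zeros [5, 19]. Our results show that these algorithms have no analogue for edges of size three.

Some earlier hardness results concern existence. It is NP-hard to decide whether given degrees are realized by a 3-uniform hypergraph without parallel edges [9]. The same holds for non-degenerate directed hypergraphs with given degrees and sizes, which is the tomography problem of Dürr et al. [10]. These obstacles are the same for all labelings. We know of no earlier result that separates the complexity of two labelings of one configuration model.

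Vertex-labeled hypergraphs are orbits of edge-labeled ones under a permutation group. Goldberg and Jerrum [15] show that a general-purpose chain for sampling orbits can be slow, by relating it to a spin system. We use two further known ideas. Placing gadgets in series to amplify a local bias is standard, and is used for the six-vertex model in [4]. Obtaining hardness and slow mixing from a distribution concentrated on large independent sets follows Dyer et al. [11].

## 3 Preliminaries

### 3.1 Hypergraphs

An *undirected edge* is a non-empty subset of the vertex set $V$. A *directed edge* is a pair of disjoint non-empty subsets of $V$, its *tail* and its *head*, and its size is the pair of their cardinalities. All our hypergraphs are thus non-degenerate. In the directed case, the degree of a vertex is the pair formed by the numbers of tails and of heads that contain it.

Every edge has a *type*. A Vertex-Labeled Hypergraph (VLH) has a multiset of edges of each type, and an Edge-Labeled Hypergraph (ELH) has a sequence of edges of each type. We write $\mathsf{m}_H(e)$ for the multiplicity of the typed edge $e$ in $H$, and $m$ for the total number of edges. In all our constructions, the vertices of an edge determine its type.

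### 3.2 Null models

An *instance* prescribes the degree of every vertex and, for every type $\tau$, the number $m_\tau$ and the size of its edges. We consider two models.

- In the *configuration model*, the types are the edge sizes, and there is no other constraint.
- In the model *with structural zeros*, each type also has a set of *admissible* vertices, which must contain its edges. A directed type has two disjoint admissible sets, one for tails and one for heads.

Let $\mathcal{D}$ and $\mathcal{D}_{\mathrm{E}}$ be the sets of VLHs and of ELHs that satisfy the instance. As in applications, the input always includes an observed member of $\mathcal{D}$.

A *weighting* is a function $w$ from the positive integers to the non-negative rationals, with $w(1)=1$. It defines the distribution
$$\psi_w(H)\doteq\frac{1}{Z_w}\prod_{e}w(\mathsf{m}_H(e)),\qquad H\in\mathcal{D},$$
where the product is over the distinct edges of $H$ and $Z_w$ is the normalizing constant. The observed hypergraph must have positive weight. Multiplying $w(k)$ by $c^k$ does not change $\psi_w$, so $w(1)=1$ is only a normalization of $w(1)>0$.

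The vertex-labeled model is $w\equiv1$. A VLH $H$ arises from $\prod_\tau m_\tau!/\prod_e\mathsf{m}_H(e)!$ ELHs, so the edge-labeled model is $w_{\mathrm{E}}(k)\doteq1/k!$. The stub-labeled model gives the same weighting [1, Lemma 4.1]. By the same count, $\psi_w$ is the distribution obtained by drawing $X\in\mathcal{D}_{\mathrm{E}}$ with probability proportional to
$$\mathsf{g}(X)\doteq\prod_e \mathsf{m}_X(e)!\;w(\mathsf{m}_X(e)) \tag{1}$$
and forgetting the order of its edges. Moreover, $\sum_X\mathsf{g}(X)=Z_w\prod_\tau m_\tau!$.

A *sampler* for $\psi_w$ is a polynomial-time randomized algorithm whose output is within total variation distance $1/4$ of $\psi_w$.

### 3.3 Markov-Chain-Monte-Carlo

The *mixing time* of a Markov chain is the least number of steps after which it is within total variation distance $1/4$ of its stationary distribution, from every initial state.

The *edge-labeled Curveball chain* for the directed configuration model runs on $\mathcal{D}_{\mathrm{E}}$. It picks two edges and a role, head or tail, uniformly at random. It pools the vertices that have this role in one of the two edges and are absent from the other edge. It then redistributes the pool uniformly between the two edges, keeping their sizes. Its transition matrix is symmetric.

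A chain is *$s$-local for $\psi_w$* if its states map to $\mathcal{D}$, its stationary distribution maps to $\psi_w$, and one step replaces at most $s$ edges. The algorithms in [1, 7] are 2-local, whichever labeled space they run on.

## 4 Undirected Hypergraphs with Structural Zeros

### 4.1 The edge-labeled model

We start with the easy side of the separation. An undirected ELH is a subgraph with prescribed degrees of the bipartite graph that joins each edge position to its admissible vertices. A directed ELH is a pair of such subgraphs, which are independent because the two admissible sets of a type are disjoint. Jerrum et al. [16] sample the subgraphs with prescribed degrees of any bipartite graph almost uniformly in polynomial time.

**Fact 4.1.** *In the model with structural zeros, undirected or directed, $\psi_{w_{\mathrm{E}}}$ has a sampler.*

### 4.2 Pipes

We now build a gadget that, once the edge labels are forgotten, favors being used twice or not at all.

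A *pipe* of length $r\ge2$, with *inputs* $a,b$ and *output* $c$, has disjoint layers $L_0,\dots,L_r$. Here $L_0=\{a,b,o\}$, $L_r=\{c\}$, and every other layer has three vertices. For $1\le i\le r$ there is a type $i$ with two edges of size three and admissible set $L_{i-1}\cup L_i$. All vertices other than $a,b,c$ have degree two and are admissible only inside the pipe.

The *holes* of type $i$ are the multiset that contains each $u\in L_{i-1}$ once for every edge of the type that misses $u$. Its *guests* are the multiset that contains each $v\in L_i$ once for every edge of the type that contains $v$. The vertex $o$ is never a hole.

**Lemma 4.2.** *Suppose the holes of type $1$ are a given set $S\subseteq\{a,b\}$. Then $c$ lies in $|S|$ edges of the pipe. The number of vertex-labeled ways to fill the pipe is $1$ if $|S|=0$, is $3^{r-1}$ if $|S|=1$, and is a number $R\ge10^{r-1}$ if $|S|=2$.*

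*Proof.* Each edge of type $i$ has the same size as $L_{i-1}$, so the type has as many guests as holes. For $i<r$, the vertices of $L_i$ have degree two exactly when the guests of type $i$ are the holes of type $i+1$. Every type therefore has $|S|$ holes and $|S|$ guests. This proves the claim about $c$ and the case $|S|=0$.

One hole and one guest determine the two edges of a type. If $|S|=1$, a filling is thus a choice of one vertex in each of the $r-1$ middle layers.

Now let $|S|=2$. The number of multisets of two edges with given holes and guests is as follows, for $u\ne u'$ and $v\ne v'$.

| | guests $v,v$ | guests $v,v'$ |
|---|---|---|
| holes $u,u$ | 1 | 1 |
| holes $u,u'$ | 1 | 3 |

Indeed, a repeated hole or guest forces each edge to have one hole and one guest, and then the multiset is determined. In the last entry, there are two ways to give each edge one hole and one guest, and one way to give all four to the same edge.

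A layer of three vertices has three repeated pairs and three distinct pairs. Let $T$ be the $6\times6$ matrix on these pairs given by the table. The guests of type $r$ are $c,c$, so $R$ is the entry of $T^{r-1}\mathbf{1}$ at a distinct pair. Let $y$ be $3$ on repeated pairs and $7$ on distinct pairs. Then $Ty$ is $30$ on the former and $72$ on the latter, so $Ty\ge10y$. Since $\mathbf{1}\ge y/7$, we get $R\ge10^{r-1}$. □

Two holes in one pipe thus gain a factor of at least $10$ per layer, while two holes in different pipes gain $3^2=9$. With edge labels the comparison goes the other way: the entries of the table become $1,2,2,6$, and the two growth rates are about $20.1$ and $6^2=36$.

### 4.3 Hardness

**Theorem 4.3.** *Consider undirected instances with structural zeros in which all edges have size three, all degrees are at most five, and every type has two edges and at most six admissible vertices. Unless NP = RP, the uniform distribution on $\mathcal{D}$ has no sampler on these instances. For every $\varepsilon>0$, it is NP-hard to approximate $|\mathcal{D}|$ within a factor $2^{m^{1-\varepsilon}}$.*

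*Proof.* In three-dimensional matching, we are given disjoint sets $A,B,C$ of size $n$ and $M$ triples in $A\times B\times C$. We must decide whether there is a perfect matching, i.e., a set of $n$ disjoint triples. The problem is NP-complete even if every element lies in at most three triples [14, Problem SP1]. We may assume that $M\ge2$ and that every element lies in some triple.

For each triple $(a,b,c)$, take a pipe of length $r$ with inputs $a,b$ and output $c$. An element of $A\cup B$ that lies in $d$ triples gets degree $2d-1$, so it is a hole exactly once. An element of $C$ gets degree two. This instance has the stated form.

The *pattern* of $H\in\mathcal{D}$ lists the set $S$ of every pipe. There are at most $4^M$ patterns, and in each of them the sizes $|S|$ sum to $2n$. Let $s$ be the number of pipes with $|S|=1$, which is therefore even. By Lemma 4.2, the patterns with $s=0$ correspond exactly to the perfect matchings. By the same lemma, a pattern that occurs is shared by
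$$R^{\,n-s/2}\,3^{(r-1)s}\le R^n\,(9/10)^{(r-1)s/2}$$
members of $\mathcal{D}$. Each perfect matching thus contributes $R^n$ members, while all patterns with $s>0$ together contribute at most
$$4^M(9/10)^{r-1}R^n. \tag{2}$$

A maximum flow computation either finds a member of $\mathcal{D}$, which we use as the observed hypergraph, or shows that $\mathcal{D}$ is empty. In the second case there is no perfect matching.

Take $r=20M+1$. Since $(10/9)^{20}>8$, the quantity in Eq. (2) is at most $2^{-M}R^n$. If a perfect matching exists, a sampler therefore reveals one with probability at least $3/4-2^{-M}\ge1/2$. This implies NP = RP.

For counting, take $r=M^{\kappa}$ with an integer $\kappa>1+1/\varepsilon$. Then $m=2M^{\kappa+1}$, and the ratio between $R^n$ and Eq. (2) is $2^{\Omega(M^{\kappa})}$. This exceeds $2^{2m^{1-\varepsilon}}$ for large $M$. As $R$ is computable in polynomial time, an approximation of $|\mathcal{D}|$ decides whether a perfect matching exists. □

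The hardness reaches the statistical test itself, and it does not rely on having several types of the same size.

**Corollary 4.4.** *(i) For a $0/1$ statistic computable in polynomial time, it is NP-hard to decide whether its p-value in the vertex-labeled model with structural zeros is $1$ or at most $2^{-\Omega(\sqrt m)}$.*

*(ii) If edge sizes and admissible sets may be large, the conclusions of Thm. 4.3 hold when the types are the edge sizes.*

The proof is in Appendix A. In (ii), the model is the one of [1], except that some vertices are barred from edges of some sizes.

### 4.4 Edges of size two

The size three in Thm. 4.3 cannot be lowered.

**Theorem 4.5.** *For undirected instances with structural zeros in which every type has at most two edges, of size at most two, $|\mathcal{D}|$ has a fully polynomial randomized approximation scheme (FPRAS).*

The proof, in Appendix A, shows that these instances satisfy the log-concavity hypothesis of Chen and Liu [5].

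## 5 Directed Hypergraphs

Throughout this section we fix a weighting $w\ne w_{\mathrm{E}}$, and constants may depend on it. Let $j\ge2$ be the least integer with $w(j)\ne1/j!$, and define
$$\beta\doteq j!\,w(j),\qquad \bar\beta\doteq\max\{1,\beta\},\qquad \gamma\doteq\frac{4\beta}{(1+\beta)^2}.$$
Since $\beta\ne1$, we have $0\le\gamma<1$. For the vertex-labeled model, $j=\beta=2$ and $\gamma=8/9$. We use the convention $0^0=1$.

### 5.1 Switches

Two edges are parallel only if both their heads and their tails agree. The weight in Eq. (1) can therefore couple heads and tails that are independent in the edge-labeled model. We use this coupling to encode independent sets.

Let $G$ be a cubic graph on $n$ vertices. For $t\ge1$, replace each edge of $G$ with $t$ parallel *links*. Each vertex then meets $r\doteq3t$ links, and there are $q\doteq rn/2$ links in total.

**Definition 5.1.** An instance *realizes* $G$ with parameters $(t,\rho,K,K')$ if the following hold.

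1. Its types are divided into $n$ *switches*, one for each vertex of $G$. A switch has one type with $j$ edges, called a *port*, for each link at its vertex. Its other types have one edge each.
2. The members of $\mathcal{D}_{\mathrm{E}}$ correspond bijectively to the ways of choosing a *state* for every switch and a *marked edge* for every link, among the $2j$ edges of its two ports.
3. The state of a switch determines the heads of its edges. The unmarked edges of a port have the same tail, and a marked edge has a different one.
4. A port is *flat* if its $j$ heads are equal. Each switch has $\rho$ *off* states, in which all its ports are flat, $K$ *on* states, in which none is, and $K'$ other states.

Let
$$\lambda\doteq\frac{\rho}{K}\Big(\frac{1+\beta}{2}\Big)^{r}.$$
For $L\ge2$, we call the parameters *$L$-tuned* if
$$\gamma^t\le\frac1{2L},\qquad \bar\beta^{\,r}K'\le K,\qquad L\le\lambda\le2L. \tag{3}$$

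For a set $I$ of vertices of $G$, let $\mathsf{e}(I)$ be the number of edges of $G$ inside $I$. Let $W(I)$ be the sum of $\mathsf{g}(X)$ over the ELHs $X$ whose set of off switches is $I$.

**Lemma 5.2.** *Suppose the parameters are $L$-tuned, and let $C\doteq K^n(2j)^q$. Then $W(I)\le 2^nC\lambda^{|I|-\mathsf{e}(I)}$ for every $I$, and $W(I)\ge C\lambda^{|I|}$ if $I$ is independent.*

*Proof.* Multiplicities below $j$ contribute the factor $1$ to Eq. (1). So $\mathsf{g}(X)$ has one factor $\beta$ for each flat port with no marked edge, and no other factor.

Fix the states of the switches. Let $u_P$ be $\beta$ if the port $P$ is flat, and $1$ otherwise. Consider a link with ports $P$ and $P'$. Marking an edge of $P$ leaves the factor $u_{P'}$, and vice versa. Summing over the marked edge, the link contributes $j(u_P+u_{P'})$.

Suppose that all switches outside $I$ are on. A link then contributes $2j$, $(1+\beta)j$, or $2\beta j$, according to whether zero, one, or two of its ends are in $I$. The total weight of these ELHs is therefore
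$$W_0(I)=C\lambda^{|I|}\gamma^{t\,\mathsf{e}(I)}.$$
This gives the lower bound. Replacing an on state with any other state multiplies each of $r$ link factors by at most $\bar\beta$. Hence
$$W(I)\le(1+\bar\beta^{\,r}K'/K)^n\,W_0(I)\le2^nW_0(I).$$
Finally, $\gamma^t\le1/\lambda$ by Eq. (3). □

Let $\alpha(G)$ be the independence number of $G$. We use two known facts.

- There is $\delta>0$ such that, given a cubic graph $G$ and an integer $k$, it is NP-hard to distinguish $\alpha(G)\ge k$ from $\alpha(G)\le k-\delta n$ [6].
- There are $h>0$ and infinitely many cubic bipartite graphs in which every set $S$ of at most $n/2$ vertices has at least $h|S|$ edges leaving it [18]. We call these graphs *expanders*.

From now on, $L\ge2$ is a constant with $L^{\delta}\ge8$ and $L^{h/12}\ge8$.

**Lemma 5.3.** *Suppose that for every cubic graph we can build, in polynomial time, an instance with $m=\Theta(n)$ edges that realizes it with fixed $L$-tuned parameters. Then $\psi_w$ has no sampler on these instances unless NP = RP. For some $c>0$, it is NP-hard to approximate $Z_w$ on them within a factor $2^{cm}$.*

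**Lemma 5.4.** *If an instance realizes an expander with $L$-tuned parameters, then every $(n/2)$-local chain for $\psi_w$ has mixing time at least $2^{n-2}$.*

The proofs are in Appendix A.

Both constructions below allow any $t,\rho\ge1$. They also have an integer parameter $a$ such that $K\to\infty$ and $K'/K\to0$ as $a\to\infty$, and neither $K$ nor $K'$ depends on $\rho$. This is enough to satisfy Eq. (3). We first choose $t$. We then choose $a$ so that $K\ge\bar\beta^{\,r}\max\{1,K'\}$. Raising $\rho$ by one now raises $\lambda$ by at most one, so some $\rho$ gives $L\le\lambda\le2L$. None of these choices depends on $G$. As the observed hypergraph we take one with all switches on, which has positive weight.

### 5.2 A dichotomy for structural zeros

**Theorem 5.5.** *Assume NP ≠ RP, and let $w$ be any weighting. In the directed model with structural zeros, $\psi_w$ has a sampler if and only if $w=w_{\mathrm{E}}$. For $w\ne w_{\mathrm{E}}$, there is no sampler even for directed graphs of bounded degree.*

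*Proof.* Fact 4.1 covers $w=w_{\mathrm{E}}$. For $w\ne w_{\mathrm{E}}$, we realize $G$ with edges whose heads and tails are single vertices.

Each switch has its own vertices $v_0,\dots,v_{r+1}$, and the following types:

- ports $1,\dots,r$, where port $i$ has admissible heads $\{v_{i-1},v_i\}$;
- $a$ single-edge types with admissible heads $\{v_r,v_{r+1}\}$;
- $\rho$ single-edge *bypass* types with admissible heads $\{v_0,v_{r+1}\}$.

The *default* head of an edge is its admissible head with the smaller index. We prescribe the head degrees of the default assignment, with one unit moved from $v_0$ to $v_{r+1}$. Each single-edge type has its own tail vertex. The two ports of link $\ell$ have admissible tails $\{p_\ell,p'_\ell\}$, and these two vertices lie in $2j-1$ tails and in one tail, respectively. The marked edge is the one with tail $p'_\ell$.

The head degrees are correct exactly when, for every $1\le s\le r+1$, one edge has its default head in $\{v_0,\dots,v_{s-1}\}$ and its actual head outside this set. There are two ways for this to happen. In the first, one bypass edge leaves its default and no other edge does. In the second, the edges that leave their default are one edge of every port and one of the $a$ further edges. The instance thus realizes $G$ with $K=aj^r$ and $K'=0$, and Lemma 5.3 applies. □

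### 5.3 The configuration model

We now remove the structural zeros. Their work is done by the degrees, together with the rule that a vertex in the tail of an edge is not in its head.

Number the switches $1,\dots,n$ and the links $1,\dots,q$. Each switch has its $r$ ports and $\rho$ *bypass* edges. Let $N\doteq a(r-1)+1$, and let $k_i\doteq a(i-1)+1$ for $1\le i\le r$.

*Heads.* Switch $x$ has a *block* of vertices $v_{x,0},\dots,v_{x,N}$. The vertices $v_{x,0}$ and $v_{x,N}$ are the *ends* of the block, and the others are *inner* vertices. The default heads in switch $x$ are:

- for an edge of port $i$, all blocks before $x$, together with $v_{x,0},\dots,v_{x,k_i-1}$;
- for a bypass edge, the ends of all blocks before $x$, together with $v_{x,0}$.

We prescribe the head degrees of the default assignment, with one unit moved from $v_{x,0}$ to $v_{x,N}$ for every $x$.

*Tails.* With new vertices $p_\ell$, $p'_\ell$, and $z_s$, form the list
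$$p_1,p'_1,\dots,p_q,p'_q,\quad\text{all inner vertices},\quad z_1,\dots,z_\rho. \tag{4}$$
The default tail of an edge in a port of link $\ell$ is the initial segment of this list that ends at $p_\ell$. The default tail of the $s$-th bypass edge of a switch is the initial segment that ends at $z_s$. We prescribe the tail degrees of the default assignment, with one unit moved from $p_\ell$ to $p'_\ell$ for every $\ell$.

Every edge is required to have the size of its default. Different ports have different head sizes. Bypass edges have larger tails than port edges, and two bypass edges differ in head size or in tail size. The types of the configuration model are therefore exactly the ports and the individual bypass edges.

**Lemma 5.6.** *This instance of the configuration model realizes $G$ with $K=j^ra^{r-1}$ and $K'\le(j+1)^r(ar)^{r-2}$. For fixed parameters, the edge-labeled Curveball chain on it has mixing time $O(m^2\log m)$.*

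The proof is in Appendix A. Since $m=n(rj+\rho)$, Lemmas 5.3, 5.4, and 5.6 give the following result.

**Theorem 5.7.** *For every weighting $w\ne w_{\mathrm{E}}$, including the vertex-labeled one, there are $c>0$ and a family of instances of the configuration model for non-degenerate directed hypergraphs with the following properties.*

1. *The edge-labeled Curveball chain has mixing time $O(m^2\log m)$.*
2. *Unless NP = RP, $\psi_w$ has no sampler. Approximating $Z_w$ within a factor $2^{cm}$ is NP-hard.*
3. *On infinitely many of the instances, every $cm$-local chain for $\psi_w$ has mixing time at least $2^{cm}$.*

For $w\equiv1$, consider the edge-labeled Curveball chain with the Metropolis-Hastings correction for Eq. (1), which is the directed analogue of VaLUH-E [1]. A step changes at most two types, and each type contributes a factor $1$ or $2$ to Eq. (1). So this chain is irreducible and accepts every proposal with probability at least $1/4$. The correction nevertheless raises the mixing time from $O(m^2\log m)$ to $2^{\Omega(m)}$.

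## 6 Conclusions and Future Work

We show that forgetting edge labels can turn a tractable null model into an intractable one. This happens for undirected hypergraphs with structural zeros, and for non-degenerate directed hypergraphs without them. A convergence guarantee for an edge-labeled sampler therefore does not transfer, in general, to its vertex-labeled version. Our inputs are worst-case constructions, and the constants in Sect. 5 are large, so the results do not predict the behavior of these samplers on any particular dataset.

Three cases are not covered by our reductions: undirected hypergraphs without structural zeros, directed hypergraphs whose heads and tails may overlap [17, 20], and undirected graphs with structural zeros and many edges per type.

## A Additional Proofs

**Proof of Cor. 4.4.** (i) Use the instance in the proof of Thm. 4.3 with $r=20M+1$, so that $m=\Theta(M^2)$. Let the statistic be $1$ if $s>0$, and $0$ otherwise. If it is $0$ on the observed hypergraph, we already have a perfect matching. Otherwise, the p-value is the probability that $s>0$. It equals $1$ if there is no perfect matching, and it is at most $2^{-M}$ if there is one.

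(ii) Number the types $1,2,\dots$. For type $\tau$, add $\tau$ new vertices of degree two that are admissible only for $\tau$, and change its size to $\tau+3$. Both edges of the type must contain all the new vertices. Hence $m$ is unchanged, and so is $\mathcal{D}$ up to a bijection. Different types now have different sizes. □

**Proof of Thm. 4.5.** Chen and Liu [5, Thm. 1.6] give an FPRAS for $\sum_{S\subseteq U}\mu(S)\nu(U\setminus S)$ when $\mu,\nu:2^U\to\mathbb{R}_{\ge0}$ have generating polynomials that are log-concave on the positive orthant. It needs evaluation oracles, a set of positive weight for each function, and an exponential bound on the ratios of non-zero values.

We also use the following results of Brändén and Huh [3, Sects. 2 and 3].

- A homogeneous polynomial with non-negative coefficients is *Lorentzian* if its support is M-convex and the Hessian of each of its quadratic partial derivatives has at most one positive eigenvalue.
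- The integer points of a box with a given coordinate sum form an M-convex set. For every M-convex set $J$, the polynomial $\sum_{h\in J}y^h/h!$ is Lorentzian, where $h!$ is the product of the factorials of the coordinates.
- Lorentzian polynomials are log-concave on the positive orthant, and they are closed under products and polarization.

For a vector $d$ indexed by the admissible vertices of type $\tau$, let $Z_\tau(d)$ count the multisets of $m_\tau$ edges of that type with degrees $d$. Define
$$P_\tau(y)\doteq\sum_{0\le h\le 2}Z_\tau(\mathbf{2}-h)\,\frac{y^h}{h!}.$$
We claim that $P_\tau$ is Lorentzian. Its support consists of the integer points of a box with a given sum. If the type has one edge, or edges of size one, then $Z_\tau$ takes only the values $0$ and $1$, and the claim follows.

For two edges of size two, $Z_\tau(d)$ is $1$, $1$, or $3$ when the non-zero entries of $d$ are $(2,2)$, $(2,1,1)$, or $(1,1,1,1)$, respectively. The non-zero Hessians to check have entries $Z_\tau(f-\mathbf{1}_u-\mathbf{1}_v)$, where $0\le f\le2$ and the entries of $f$ sum to six. Omitting zero rows and columns, there are four cases.

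- For $f=(2,2,2)$, all entries are $1$, and the eigenvalues are $3,0,0$.
- For $f=(2,2,1,1)$, the rows are $(1,3,1,1)$, $(3,1,1,1)$, $(1,1,0,1)$, and $(1,1,1,0)$. The eigenvalues are $5,0,-1,-2$.
- For $f=(2,1,1,1,1)$, the first row and column are all $3$. The remaining entries are $0$ on the diagonal and $1$ off it. The eigenvalues are $9,-1,-1,-1,-3$.
- For $f=(1,1,1,1,1,1)$, the entries are $0$ on the diagonal and $3$ off it. The eigenvalues are $15$ and five times $-3$.

This proves the claim.

For each vertex $v$, let $Q_v(y)\doteq\sum_d y^d/d!$. The sum is over the vectors $0\le d\le2$ that are indexed by the types for which $v$ is admissible and sum to the degree of $v$. This polynomial is Lorentzian too.

The products $\prod_\tau P_\tau$ and $\prod_vQ_v$ have one variable for each admissible pair $(\tau,v)$. Polarize both, i.e., split each variable $y$ into $y',y''$, and replace the monomials $y$ and $y^2$ with $(y'+y'')/2$ and $y'y''$. Let $U$ be the set of new variables, and let $\mu$ and $\nu$ be the two coefficient functions. They satisfy the hypotheses of [5], with sets of positive weight provided by the observed hypergraph.

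Group the sets $S\subseteq U$ by the number $h$ of variables they take from each pair. Apart from the values of the $Z_\tau$ and the degree constraints, a pair contributes
$$\binom2h\cdot\frac1{h!\binom2h}\cdot\frac1{(2-h)!\binom2h}=\frac12 .$$
Hence $\sum_S\mu(S)\nu(U\setminus S)=2^{-|U|/2}|\mathcal{D}|$. □

**Proof of Lemma 5.3.** The set $I$ of off switches can be read from the VLH, and under $\psi_w$ its probability is proportional to $W(I)$. Deleting one end of each edge inside $I$ leaves an independent set of size at least $|I|-\mathsf{e}(I)$. In particular, $|I|-\mathsf{e}(I)\le\alpha(G)$. By Lemma 5.2,
$$\Pr\big(|I|-\mathsf{e}(I)\le\alpha(G)-\delta n\big)\le4^n\lambda^{-\delta n}\le2^{-n}.$$
If $\alpha(G)\ge k$, a sampler thus yields an independent set of size more than $k-\delta n$ with probability at least $1/2$. No such set exists if $\alpha(G)\le k-\delta n$. So a sampler implies NP = RP.

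Lemma 5.2 also gives
$$C\lambda^{\alpha(G)}\le Z_w\prod_\tau m_\tau!\le4^nC\lambda^{\alpha(G)}.$$
The resulting bounds on $Z_w$ in the two cases differ by a factor of at least $4^{-n}\lambda^{\delta n}\ge2^n$. An approximation within a factor $2^{n/3}$ distinguishes them, and $m=\Theta(n)$. □

**Proof of Lemma 5.4.** Let $V_1$ and $V_2$ be the sides of $G$, each of size $n/2$. For a set $I$ with complement $\bar I$, let $S(I)\doteq(I\cap V_1)\cup(\bar I\cap V_2)$. The edges leaving $S(I)$ are those inside $I$ and those inside $\bar I$. Counting degrees gives $|I|=n/2+(\mathsf{e}(I)-\mathsf{e}(\bar I))/3$. So if $n/4\le|S(I)|\le3n/4$, expansion gives
$$|I|-\mathsf{e}(I)\le\frac n2-\frac{\mathsf{e}(I)+\mathsf{e}(\bar I)}3\le\frac n2-\frac{hn}{12}.$$

Call a state of the chain *low* if $|S(I)|<n/4$, *high* if $|S(I)|>3n/4$, and *middle* otherwise. By Lemma 5.2, the middle states have total weight at most
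$$4^nC\lambda^{n/2-hn/12}\le2^{-n}C\lambda^{n/2}.$$
The low states include those with $I=V_2$, and the high states include those with $I=V_1$. Each of these two classes therefore has weight at least $C\lambda^{n/2}$. Let $\mathcal{A}$ be one of them with stationary probability at most $1/2$.

A step that replaces at most $n/2$ edges changes $|S(I)|$ by at most $n/2$, so the chain can leave $\mathcal{A}$ only through a middle state. Start it from the stationary distribution conditioned on $\mathcal{A}$. At any given time, it is in a middle state with probability at most $2^{-n}$. After fewer than $2^{n-2}$ steps, it is therefore in $\mathcal{A}$ with probability more than $3/4$. The same holds for some fixed initial state, from which the total variation distance exceeds $1/4$. □

**Proof of Lemma 5.6.** We describe $\mathcal{D}_{\mathrm{E}}$ in three steps, and then analyze the chain.

*Tails.* Let $P$ be an initial segment of the list in Eq. (4) that does not end at any $p_\ell$. A tail $T$ has at most $\min\{|T|,|P|\}$ vertices in $P$. The default tails attain this bound, and the prescribed total degree of $P$ is the default one. So every tail attains the bound in every member of $\mathcal{D}_{\mathrm{E}}$.

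It follows that every bypass edge has its default tail. It also follows that an edge in a port of link $\ell$ has its default tail, possibly with $p'_\ell$ in place of $p_\ell$. The degree of $p'_\ell$ forces this replacement in exactly one of the $2j$ edges, which we call marked. Every choice of marked edges gives the right tail degrees.

*Heads, between blocks.* Only vertices of blocks have positive head degree. A bypass edge has all inner vertices in its tail, so its head consists of ends. A head $H$ therefore has at most $\min\{|H|,2x\}$ vertices in the first $x$ blocks if it belongs to a bypass edge, and at most $\min\{|H|,(N+1)x\}$ otherwise. The default heads attain these bounds, and the prescribed total degree of each block is the default one. So all heads attain them.

Consequently, the head of an edge of switch $x$ agrees with its default outside block $x$. The tails of port edges contain no vertex of any block. The remaining constraints thus concern each switch separately.

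*Heads, inside a block.* Fix a switch and drop the index $x$. An edge $e$ of the switch has $k_e$ head vertices in the block, where $k_e=k_i$ in port $i$ and $k_e=1$ for a bypass edge. For $0\le s\le N+1$, define
$$D_e(s)\doteq\min\{s,k_e\}-\big|\mathrm{head}(e)\cap\{v_0,\dots,v_{s-1}\}\big|\ \ge0 .$$
The head degrees in the block are correct exactly when $\sum_eD_e(s)=1$ for all $1\le s\le N$.

The function $D_e$ vanishes at $0$ and at $N+1$. It is non-decreasing up to $k_e$ and non-increasing afterwards. Since its values are at most one, it is either zero or the indicator of an interval $[s_1,s_2]$ that contains $k_e$. In the first case $e$ has its default head. In the second, it has $v_{s_2}$ in place of $v_{s_1-1}$. A port edge can have any such interval in $[1,N]$, while a bypass edge can only have $[1,N]$.

A state of the switch is thus a partition of $[1,N]$ into intervals assigned to distinct edges in this way. Each port has at most one assigned edge, because the intervals of its edges all contain $k_i$. A port is flat exactly when it has none.

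There are $\rho$ states that assign $[1,N]$ to a bypass edge, and these are the off states. Now suppose the assigned edges lie in ports $i_1<\dots<i_b$. There are $j^b$ choices for the edges, and $k_{i_{g+1}}-k_{i_g}=a(i_{g+1}-i_g)$ choices for the boundary between the $g$-th interval and the next. For $b=r$ this gives $K=j^ra^{r-1}$. Summing over $1\le b<r$ gives $K'\le(j+1)^r(ar)^{r-2}$. All conditions of Definition 5.1 hold.

*The Curveball chain.* Consider a trade on the heads of edges from switches $x<y$. Every head vertex of the first edge lies in the head or in the tail of the second, so the trade changes nothing. For two edges of the same switch, the pool lies in the block of that switch and depends only on its state. Two tails are nested unless their edges belong to ports of the same link, so a trade on tails can only move the mark within a link.

Each step therefore acts on at most one of the $n+q$ components, i.e., switches and links. The choice of component does not depend on the current ELH, and each component is chosen with probability at least $1/m^2$. On the chosen component, the step is that of a fixed symmetric chain with a bounded number of states and positive holding probabilities.

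These component chains are irreducible. For a link, one trade can move the mark to any other edge. For a switch, suppose that two port edges have adjacent intervals $[s_1,s_2]$ and $[s_2+1,s_3]$. The first head contains $v_{s_2}$ and not $v_{s_3}$, while the second contains $v_{s_3}$ and not $v_{s_2}$. Exchanging these two vertices assigns $[s_1,s_3]$ to the first edge and restores the default head of the second. Repeating this leaves a single interval $[1,N]$. If it does not already belong to the first bypass edge, an exchange of $v_0$ and $v_N$ moves it there.

After $O(\log m)$ updates, a component is thus within total variation distance $1/(8(n+q))$ of uniform. By the Chernoff bound, all components receive that many updates within $O(m^2\log m)$ steps, with probability at least $7/8$. Given the sequence of chosen components, they evolve independently. The distance from the uniform distribution on $\mathcal{D}_{\mathrm{E}}$ is then at most $1/8+1/8=1/4$. □
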